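# Metric Oja depth, short proofs of its range and consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric Oja depth of Zamanifarizhandi and Virta measures the centrality of an object in a metric space through a $3\times 3$ determinant. Its main theoretical results describe the range of the depth and establish its sample consistency. Short, self-contained proofs of both are given. The range is read off from one two-sided bound, and consistency is reduced by rounding to the law of large numbers for relative frequencies. The same arguments strengthen the results: the depth vanishes at infinity without moment conditions, equals one only for a point mass, and is uniformly consistent under a first moment, without total boundedness.

## 1. Introduction

### 1.1. Background

When observations are matrices, graphs or histograms, a distance is often the only structure available for analysing them. Depth functions use this structure to order the objects from central to outlying. Metric versions exist for the lens depth [1, 5], the half-space depth [2] and the spatial depth [11].

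Zamanifarizhandi and Virta [12] added to this list a depth modelled on the simplicial volumes of Oja [8]. Their main theoretical contribution has two parts. The first identifies the range of the depth and interprets its endpoints, which includes the vanishing at infinity required of depths in [13]. The second shows that the sample depth, and with it the deepest object, is consistent. We prove both parts from the definition. Table 1 compares the statements.

| Result in [12] | Original form | Form proved here |
|---|---|---|
| Existence (Theorem 1) | First moment | Same, with an explicit bound |
| Depth one (Theorem 2) | Implies betweenness | Holds exactly for a point mass |
| Vanishing at infinity (Theorem 3) | Second moment | No moments, cubic rate |
| Pointwise consistency (Theorem 4) | First moment | Uniform over the whole space |
| Uniform consistency, deepest object (Theorem 5, Corollary 6) | Totally bounded space, in probability | Same space, almost surely |

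*Table 1: The results of [12] and their counterparts in this paper.*

### 1.2. Our contributions

(i) We derive all population-level results from one inequality. If three objects lie in a small ball far from $x$, the matrix defining the depth has non-negative entries, and this bounds the depth of $x$ from above. Both endpoints of the range follow. No equality case has to be analysed and no asymptotic expansion is needed.

(ii) We derive all sample-level results by rounding the data to finitely many values. After rounding, the only random quantities are finitely many relative frequencies, which do not depend on $x$. No limit theorem for $U$-statistics or empirical processes is used.

### 1.3. Contents

Section 2 recalls the definitions, the known results and the origins of the ideas used. Section 3 states our results, and Section 4 lists some remaining questions. Appendix A contains the complete proofs.

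## 2. Review of existing results

As in [12], $(\mathcal X,d)$ is a complete separable metric space, $P$ is a Borel probability measure on it, and $X,X_1,X_2,\dots$ are independent with distribution $P$. The betweenness relation $d(u,w)=d(u,v)+d(v,w)$ is written $L(u,v,w)$. We say that $P$ has a first (second) moment if $d(X,a)$ has one for some, and hence every, $a\in\mathcal X$.

For $x\in\mathcal X$ and $y=(y_1,y_2,y_3)\in\mathcal X^3$, put
$$
r_k:=d(x,y_k),\qquad R:=r_1r_2r_3,\qquad b_{k\ell}:=\tfrac12\{r_k^2+r_\ell^2-d^2(y_k,y_\ell)\}.
$$
With $B_3:=(b_{k\ell})_{k,\ell=1}^3$, define
$$
h(x,y):=(\det B_3+4R^2)^{1/2}.
$$
The kernel $h$ is symmetric in $y_1,y_2,y_3$. Its population and sample averages are
$$
H(x):=\mathbb E\,h(x,X_1,X_2,X_3),\qquad H_n(x):=\binom n3^{-1}\sum_{i<j<k\le n}h(x,X_i,X_j,X_k).
$$
The metric Oja depth and its sample version are
$$
D_{O3}:=\frac1{1+H},\qquad D_{O3,n}:=\frac1{1+H_n},
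$$
with the convention $1/\infty=0$. We write $\Delta_n:=\sup_{x\in\mathcal X}|D_{O3,n}(x)-D_{O3}(x)|$.

The results of [12] on this depth are the following, numbered as they are there.

- **(ZV1)** If $P$ has a first moment, then $H(x)$ is well defined and finite.
- **(ZV2)** We have $0\le D_{O3}(x)\le1$. If $D_{O3}(x)=1$, then almost surely at least one of $L(X_1,x,X_2)$, $L(X_2,x,X_3)$, $L(X_3,x,X_1)$ holds.
- **(ZV3)** If $P$ has a second moment and $d(x_n,a)\to\infty$ for some $a$, then $D_{O3}(x_n)\to0$.
- **(ZV4)** If $P$ has a first moment, then $D_{O3,n}(x)\to D_{O3}(x)$ in probability for each $x$.
- **(ZV5)** If $\mathcal X$ is totally bounded, then $\Delta_n\to0$ in probability.
- **(ZV6)** If $\mathcal X$ is totally bounded and $D_{O3}$ has a unique maximizer, then maximizers of $D_{O3,n}$ converge to it in probability.

The only earlier proofs we know of are those of [12]. According to its main text, the square root is justified by a separate Theorem B.1, and the proof of (ZV3) uses the second moment. Further, (ZV4) is deduced from the theory of $U$-statistics, and (ZV6) from [10, Theorem 5.7]. The supplement containing the detailed proofs was not available to us, so our comparison rests on this description and is not line by line. The inequality $\det B_3\ge-4R^2$ is due to [12], and our derivation of that step may coincide with theirs.

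Several other ingredients have precedents. The bound $|b_{k\ell}|\le r_kr_\ell$ and its equality cases underlie the range of the metric spatial depth [11]. Confining the data to a ball to prove vanishing at infinity appears in [4], and treating a bounded region and its complement separately is a standard route to uniform consistency of depths [7]. Rounding is the classical finite-partition argument for equicontinuous families; see Ranga Rao [9]. The comparison of a $U$-statistic with a product of empirical measures is also standard; see [3]. No result from these papers is assumed below.

## 3. Range and consistency of the depth

### 3.1. Population-level properties

Everything at the population level follows from the next bound.

**Theorem 1.** *The kernel $h$ is real-valued and continuous. For all $x,a\in\mathcal X$, with $\rho:=d(x,a)/3$,*
$$
\big[\rho\,\mathbb P\{d(X,a)\le\rho\}\big]^3\;\le\;H(x)\;\le\;3\,\big[\mathbb E\,d(X,x)\big]^3. \tag{1}
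$$

The lower bound says that any mass near an object other than $x$ reduces the depth of $x$. Fixing $x$ and varying $a$ describes the upper endpoint of the range. Fixing $a$ and varying $x$ describes the lower one.

**Corollary 2.**

1. *If $P$ has a first moment, then $H$ is finite.*
2. *We have $0\le D_{O3}(x)\le1$, and $D_{O3}(x)=1$ if and only if $P(\{x\})=1$. In that case $L(X_1,x,X_2)$ holds almost surely.*
3. *For every $P$, if $d(x_n,a)\to\infty$ for some $a$, then $D_{O3}(x_n)\to0$.*

Corollary 2 contains (ZV1)–(ZV3). Under a first moment, (1) also shows that $D_{O3}(x)$ has exact order $d(x,a)^{-3}$ as $d(x,a)\to\infty$.

### 3.2. Sample-level properties

We begin with the setting of (ZV5) and (ZV6).

**Theorem 3.** *If $\mathcal X$ is totally bounded, then $\Delta_n\to0$ almost surely.*

**Corollary 4.** *Let $\mathcal X$ be totally bounded and let $x_0$ be the only maximizer of $D_{O3}$. If $x_n$ maximizes $D_{O3,n}$, then $x_n\to x_0$ almost surely and in probability.*

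Combined with the lower bound behind (1), the same rounding argument works without total boundedness.

**Theorem 5.** *If $P$ has a first moment, then $\mathbb E\,\Delta_n\to0$.*

By Markov's inequality, Theorem 5 contains both (ZV4) and (ZV5). It gives the conclusion of the latter under the hypothesis of the former. It covers, for example, the positive definite matrices with the affine invariant metric and the $L_2$-Wasserstein space on the line, neither of which is totally bounded.

### 3.3. Auxiliary depth-like quantity

The one remaining theorem in the main text of [12], Theorem 7, concerns
$$
D_{O2}(x):=\frac{1}{1+\mathbb E\{(\det B_2)^{1/2}\}},
$$
where $B_2:=(b_{k\ell})_{k,\ell=1}^2$ is evaluated at $(y_1,y_2)=(X_1,X_2)$. We include it for completeness.

**Theorem 6.** *We have $0\le D_{O2}(x)\le1$. The value one is attained exactly when, almost surely, one of $x,X_1,X_2$ lies between the other two.*

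## 4. Conclusions

The range and consistency of the metric Oja depth rest on the triangle inequality, the expansion of a $3\times3$ determinant and the convergence of relative frequencies. Two questions are not addressed here. (a) Theorem 5 gives no rate. A dimension-free uniform rate is known for the Euclidean spatial depth [6], and one may ask on which spaces $D_{O3,n}$ has one. (b) Corollary 4 assumes a unique deepest object, and the sufficient condition for this conjectured in [12, Section 6] is not studied here.

## Appendix A. Proofs

### A.1. Population-level results

**Lemma A.1.**

1. *We have $-4R^2\le\det B_3\le3R^2$. Hence $h$ is real-valued and continuous, and $0\le h\le3R$.*
2. *If $d(x,a)\ge3\rho$ and $d(y_k,a)\le\rho$ for $k=1,2,3$, then $h(x,y)\ge\rho^3$.*

*Proof.* Squaring $|r_k-r_\ell|\le d(y_k,y_\ell)\le r_k+r_\ell$ gives $|b_{k\ell}|\le r_kr_\ell$. Since $b_{kk}=r_k^2$,
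$$
\det B_3=R^2+2\,b_{12}b_{13}b_{23}-(r_1b_{23})^2-(r_2b_{13})^2-(r_3b_{12})^2.
$$
Each of the last three squares lies in $[0,R^2]$, and $|b_{12}b_{13}b_{23}|\le R^2$. This proves part 1.

In part 2 we have $r_k\ge2\rho\ge d(y_k,y_\ell)$, so every $b_{k\ell}$ is non-negative. The same expansion then gives $\det B_3\ge-2R^2$, and so $h\ge R\ge\rho^3$. ∎

*Proof of Theorem 1.* By Lemma A.1,
$$
\rho^3\prod_{k=1}^3\mathbb I\{d(X_k,a)\le\rho\}\le h(x,X_1,X_2,X_3)\le3\prod_{k=1}^3d(X_k,x).
$$
Take expectations and use independence. ∎

*Proof of Corollary 2.* Part 1 is the upper bound in (1). Part 3 follows from the lower bound, since $\mathbb P\{d(X,a)\le\rho\}\to1$ as $\rho\to\infty$.

In part 2, the range follows from $H\ge0$. If $H(x)=0$, the lower bound shows that every $a\ne x$ has an open neighbourhood of probability zero. By separability, countably many of these cover $\mathcal X\setminus\{x\}$, so $P(\{x\})=1$. Conversely, if $P(\{x\})=1$, the upper bound gives $H(x)=0$, and $L(X_1,x,X_2)$ almost surely reads $0=0+0$. ∎

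*Remark.* Although it was not needed, the expansion also gives betweenness for each individual triple with $h(x,y)=0$. If $R>0$, then $h=0$ forces $b_{12}b_{13}b_{23}=-R^2$. Hence $b_{k\ell}=-r_kr_\ell$ for some $k\ne\ell$, which is $L(y_k,x,y_\ell)$. If $R=0$, then $x$ equals some $y_k$, and $L(y_k,x,y_\ell)$ holds trivially.

### A.2. Sample-level results

Throughout this subsection $P$ has a first moment, which is automatic when $\mathcal X$ is totally bounded. Then $H$ is continuous, by $h\le3R$ and dominated convergence. All suprema over $x$ below can therefore be taken over countable dense subsets, and are measurable. We also use $|D_{O3,n}-D_{O3}|\le|H_n-H|$.

Let $Q:=P\otimes P\otimes P$, and let $Q_n$ be the empirical distribution of $(X_i,X_j,X_k)$ over the ordered triples of distinct indices in $\{1,\dots,n\}$. Writing $Qf$ for $\int f\,dQ$, we have
$$
H(x)=Qh(x,\cdot),\qquad H_n(x)=Q_nh(x,\cdot),\qquad \mathbb E\,Q_nf=Qf\quad(f\ge0).
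$$

At most a fraction $3/n$ of all $n^3$ index triples contain a repetition. So, for Borel sets $A_1,A_2,A_3$, the number $Q_n(A_1\times A_2\times A_3)$ is within $3/n$ of the product of their relative frequencies in the sample. By the strong law of large numbers,
$$
Q_n(A_1\times A_2\times A_3)\to Q(A_1\times A_2\times A_3)\quad\text{almost surely}. \tag{2}
$$

A *rounding* is a Borel map $\pi:\mathcal X\to\mathcal X$ with finite range. It acts on triples coordinatewise.

**Lemma A.2.** *Let $S\subseteq\mathcal X$ be non-empty and bounded, let $\pi$ be a rounding, and put $g(y):=\sup_{x\in S}|h(x,y)-h(x,\pi y)|$. Then*
$$
\sup_{x\in S}|H_n(x)-H(x)|\le Q_ng+Qg+\eta_n,
$$
*where the random variables $\eta_n$ are bounded by a constant and tend to zero almost surely.*

*Proof.* Let $c$ range over the finitely many rounded triples. Replacing $h(x,y)$ by $h(x,\pi y)$ changes $H_n(x)$ by at most $Q_ng$ and $H(x)$ by at most $Qg$. After this replacement their difference is
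$$
\sum_c h(x,c)\,(Q_n-Q)(\pi^{-1}c).
$$
Its absolute value is at most $\eta_n:=M\sum_c|(Q_n-Q)(\pi^{-1}c)|$, where $M:=\max_c\sup_{x\in S}h(x,c)$ is finite because $h\le3R$. Clearly $\eta_n\le2M$. Each $\pi^{-1}c$ is a product set, so $\eta_n\to0$ almost surely by (2). ∎

*Proof of Theorem 3.* The space is complete and totally bounded, hence compact, so $h$ is uniformly continuous on $\mathcal X^4$. Take $S=\mathcal X$ and $\varepsilon>0$. Rounding to the nearest point of a sufficiently fine finite net, with ties broken by a fixed order, gives $g\le\varepsilon$. By Lemma A.2, $\limsup_n\Delta_n\le2\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. ∎

*Proof of Corollary 4.* This is the usual argument for $M$-estimators [10]. Fix $\varepsilon>0$. By compactness, continuity and uniqueness, there is $\gamma>0$ such that $D_{O3}(x)\le D_{O3}(x_0)-\gamma$ whenever $d(x,x_0)\ge\varepsilon$. On the other hand,
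$$
D_{O3}(x_n)\ge D_{O3,n}(x_n)-\Delta_n\ge D_{O3,n}(x_0)-\Delta_n\ge D_{O3}(x_0)-2\Delta_n.
$$
Thus $d(x_n,x_0)\ge\varepsilon$ implies $\Delta_n\ge\gamma/2$, and Theorem 3 applies. ∎

*Proof of Theorem 5.* Fix $a\in\mathcal X$ and $\rho>0$. Let $A$ and $S$ be the closed balls around $a$ of radii $\rho$ and $3\rho$.

*Inside $S$.* Take a dense sequence $z_1=a,z_2,\dots$, and let $\pi_mu$ be the first of $z_1,\dots,z_m$ that is nearest to $u$. Then $d(\pi_mu,u)\to0$. Also $d(\pi_mu,u)\le d(a,u)$, so $d(\pi_mu,a)\le2d(u,a)$. By Lemma A.1, the function $g_m$ attached to $\pi_m$ in Lemma A.2 satisfies
$$
g_m(y)\le3\prod_{k=1}^3\{3\rho+2d(y_k,a)\},
$$
and the right side is $Q$-integrable.

Fix $y$. The six distances among $x,y_1,y_2,y_3$ are bounded uniformly over $x\in S$, and rounding $y$ changes each by at most $2\max_kd(\pi_my_k,y_k)$. Since $h^2$ is a polynomial in these distances and the square root is uniformly continuous, $g_m(y)\to0$. Hence $Qg_m\to0$ by dominated convergence. Taking expectations in Lemma A.2 gives
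$$
\limsup_{n\to\infty}\mathbb E\sup_{x\in S}|H_n(x)-H(x)|\le2\,Qg_m
$$
for every $m$, so the left side is zero.

*Outside $S$.* Part 2 of Lemma A.1 gives $H_n(x)\ge\rho^3Q_n(A^3)$ and $H(x)\ge\rho^3P(A)^3$. Combining the two regions,
$$
\Delta_n\le\sup_{x\in S}|H_n(x)-H(x)|+\frac1{1+\rho^3Q_n(A^3)}+\frac1{1+\rho^3P(A)^3}.
$$
By (2) and bounded convergence, $\limsup_n\mathbb E\,\Delta_n\le2/\{1+\rho^3P(A)^3\}$. This tends to zero as $\rho\to\infty$. ∎

### A.3. The auxiliary quantity

*Proof of Theorem 6.* We have
$$
4\det B_2=4(r_1^2r_2^2-b_{12}^2)=\{(r_1+r_2)^2-d^2(y_1,y_2)\}\{d^2(y_1,y_2)-(r_1-r_2)^2\}.
$$
Both factors are non-negative, which gives the range. Their product vanishes exactly when one of the triangle inequalities among $x,y_1,y_2$ is an equality. Finally, $D_{O2}(x)=1$ exactly when $\det B_2=0$ almost surely. ∎
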